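# How many Gaussian parameters force an Airy edge?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral edges of chaotic Hamiltonians have been divided into a dense and a sparse class according to the number of random parameters. We determine how large this number must be to decide the matter by itself. Let $H$ be the centered standard Gaussian matrix on a $K$-dimensional real subspace of the $D\times D$ Hermitian matrices. If $K\ge(\frac12+\delta)D^2$ with fixed $\delta>0$, we prove that, whatever the subspace, the extreme levels converge to the Airy process of the Gaussian unitary ensemble and their eigenvectors are delocalized. The result extends to all centered Gaussian ensembles, with $K$ replaced by the trace of the covariance divided by its norm. The constant $\frac12$ cannot be lowered: three different obstructions all survive up to it. In the bulk of the spectrum, no fraction below one is sufficient.

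## I. Introduction

*Edge universality* says that the last few levels of a complicated Hamiltonian forget its details. In the Gaussian unitary ensemble (GUE) of dimension $D$, these levels are spaced by $D^{-2/3}$ and form the Airy process [1]. Altland, Kim, Micklitz, Rezaei, Sonner and Verbaarschot [2] proposed to predict this behavior from the number $K$ of independent random parameters. In their sparse class, $K$ is a power of $\ln D$ and collective fluctuations smear the edge. In their dense class, $K$ is a power of $D$ and the Airy edge is expected. They left the boundary between the classes open.

How far can such a classification be pushed? Is there a number of parameters that enforces the Airy edge no matter how they enter the Hamiltonian? For centered Gaussian Hamiltonians we show that there is, and that it is asymptotically half of the $D^2$ parameters of a Hermitian matrix.

*Above half density:* Impose on a GUE matrix any collection of homogeneous linear constraints that removes at most $(\frac12-\delta)D^2$ parameters. The constraints may delete matrix elements, tie distant ones together, or forbid Pauli strings. The edge moves and its scale changes, but its statistics remain those of the GUE. A square-root edge, ergodic edge states and broken time reversal all follow from the count.

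*At and below half density:* The conclusion fails through time-reversal symmetry, through a conservation law, or through a bound state that needs no symmetry. These examples are classical in kind. The new fact is that no construction does better than they do.

The closest earlier result known to us is the edge universality theorem of Alt, Erdős, Krüger and Schröder [3]. It assumes that the covariance dominates a multiple of the GUE covariance, which fails for every proper subspace considered here. It also assumes decay conditions on the correlations, a bounded solution of the Dyson equation, and a regular edge. Liu and Zou [4] allow vanishing variances for independent entries, under mixing conditions on the variance profile. Bandeira, Boedihardjo and van Handel [5] allow arbitrary covariances, but in our setting they control the edge only to about $D^{-1/4}$ and give no limit law.

We use [5] as an initial estimate, and the loop-equation criterion of Bourgade and Huang [6] as the last step. The operator $\mathcal F$ below and the reduction to a scalar quadratic equation follow [3,7]. Our bound on crossed contractions refines one in [5]. Reading off eigenvector overlaps from a perturbed edge follows [8], and our replica bound is the frame-potential identity of design theory [9].

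Section II states the results. Section III shows where the number $\frac12$ comes from, Section IV gives the counterexamples, and Section V treats qubit Hamiltonians. The fluctuation estimates are proved in the Appendices.

## II. Setting the stage

Let $H=\sum_a g_aX_a$, with independent standard real Gaussians $g_a$ and deterministic Hermitian $D\times D$ matrices $X_a$. Write $\langle A\rangle=D^{-1}\operatorname{tr}A$. We normalize $H$ so that its covariance is at most that of the GUE,

$$\sum_a|\operatorname{tr}X_aA|^2\le\langle A^*A\rangle\quad\text{for all complex }A,\tag{1}$$

and define its *density* $\theta=\sum_a\langle X_a^2\rangle$. If the $\sqrt D X_a$ form an orthonormal basis of a $K$-dimensional subspace, then $\theta=K/D^2$. Any centered Gaussian Hermitian matrix can be rescaled to saturate (1), and $\theta D^2$ is then the trace of its covariance divided by the norm.

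Since $H$ and $-H$ have the same law, we describe the ground state through the upper edge. The levels are $\lambda_1\ge\lambda_2\ge\dots$, with unit eigenvectors $u_i$.

**Theorem 1.** *Fix $\delta>0$ and consider any sequence of ensembles with $D\to\infty$ satisfying (1) and $\theta\ge\frac12+\delta$. There are deterministic $E_+\in[2\sqrt\theta,2]$ and $\gamma\in[2^{-3/2},C(\delta)]$ such that*

$$\xi_i=(\lambda_i-E_+)/\ell,\qquad \ell=\gamma^{1/3}D^{-2/3},$$

*have the following properties.*

1. *For each $k$, $(\xi_1,\dots,\xi_k)$ converges in law to the top $k$ points of the GUE Airy process.*
2. *All correlation functions of the $\xi_i$, integrated against continuous compactly supported functions, converge to the determinants of the Airy kernel.*
3. *For each $k$, each $\varepsilon>0$ and any deterministic orthonormal basis $(e_n)$, we have $\max_{i\le k,\,n}|e_n^*u_i|^2\le D^{-1+\varepsilon}$ with probability tending to one.*

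Part 2 gives, in the weak sense, the oscillating density of states and the two-point function that characterize the dense class in [2].

**Theorem 2.** *For subspaces of each of the following dimensions, it can happen that no deterministic affine rescaling gives part 1 of Theorem 1:*

* (a) $K=D(D+1)/2$;
* (b) $K=D^2/2$, *for even $D$;*
* (c) $K=(\theta+o(1))D^2$, *for any $0<\theta<\frac12$, with a subspace commuting with no antiunitary and no nonscalar unitary.*

*For every $\theta<1$ there are also subspaces with $K\ge\theta D^2$ whose levels at the band center do not repel.*

*Notation.* We write $\|A\|$ for the operator norm, $\|A\|_F$ for the Frobenius norm, and $\|A\|_r=\langle|A|^r\rangle^{1/r}$. A bar denotes entrywise conjugation. The vectors $x,y,x',y'$ are deterministic unit vectors, and $A_{xy}=x^*Ay$. Constants may depend on $\delta$.

The relation $X\prec\varphi$ means $\|X\|_{L^p}\le C_{p,\varepsilon}D^\varepsilon\varphi$ for all $p$ and $\varepsilon>0$, uniformly in deterministic parameters. *Overwhelming* probability means $1-O(D^{-n})$ for every $n$. All our random quantities have polynomially bounded moments, so the complementary events do not affect moment estimates.

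Put $S(A)=\sum_aX_aAX_a$ and $W(A)=\sum_a\operatorname{tr}(X_aA)X_a$. By (1) and its adjoint, $\|W(A)\|_F\le\|A\|_F/D$. Taking $A=yx^*$ gives, for any two orthonormal bases,

$$\sum_a|x^*X_ay|^2\le\frac1D,\qquad\sum_{k,l}\Big|\sum_a(x^*X_ay)(e_k^*X_ae_l')\Big|^2\le\frac1{D^2}.\tag{2}$$

A singular value decomposition then gives

$$\|S(A)\|\le\|A\|_1,\qquad\Big\|\sum_aX_aA\bar X_a\Big\|\le\|A\|_1 .\tag{3}$$

In particular, $0\le S(A)\le\langle A\rangle$ for $A\ge0$.

*Quoted results.* Let $H_{\rm free}$ be obtained by replacing the $g_a$ with free semicircular variables, and let $E_+$ be the top of its spectrum. Its matrix Stieltjes transform $M(z)$ satisfies $M(z)^{-1}=z-S(M(z))$ for $\operatorname{Im}z\neq0$ and for $z>E_+$. Put $G(z)=(z-H)^{-1}$.

**(L)** [10; 5, Lemma 2.4] For Hermitian $A$, the top of the spectrum of $A+H_{\rm free}$ is $\inf_{P>0}\lambda_{\max}(P^{-1}+A+S(P))$.

**(F)** [5, Theorems 2.1 and 2.8] With overwhelming probability, $\lambda_{\max}(A+H)$ exceeds this value by at most $D^{-1/4}\ln D$. The same holds for $H\oplus\bar H$. Moreover, $\|\mathbb EG(z)-M(z)\|\le D^{-1}|\operatorname{Im}z|^{-5}$.

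**(M)** [11] The Gaussian divergence $\operatorname{div}u=\sum_a(g_au_a-\partial_au_a)$ satisfies $\mathbb E[\Phi\operatorname{div}u]=\mathbb E\sum_au_a\partial_a\Phi$. It also satisfies Meyer's dimension-free inequality $\|\operatorname{div}u\|_{L^p}\le C_p\|\,|u|+|\nabla u|\,\|_{L^p}$ for $p\ge2$, with Euclidean norms on $u$ and $\nabla u$.

**(BH)** [6, Theorem 1.12, $\beta=2$] Let $s(w)$ be $\sum_i(\xi_i-w)^{-1}$ plus a real constant. Suppose that for every $n\ge1$, uniformly for $w_1,\dots,w_n$ in compact subsets of $\mathbb C\setminus\mathbb R$,

$$\mathbb E\Big[(s(w_1)^2-w_1)\prod_{j\ge2}s(w_j)+\sum_{j\ge2}\partial_{w_j}\frac{s(w_1)-s(w_j)}{w_1-w_j}\prod_{l\ne1,j}s(w_l)\Big]\to0.\tag{4}$$

Then $\sum_i\delta_{\xi_i}$ converges in law, in the vague topology, to the GUE Airy process.

## III. Above half density

### A. The mean field edge

We use the Perron–Frobenius theorem in the following form: the norm of a self-adjoint, positivity-preserving map on matrices is an eigenvalue with a nonnegative eigenmatrix.

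**Lemma 1.** *We have $2\sqrt\theta\le E_+\le2$. The limit $M=\lim_{E\downarrow E_+}M(E)$ exists and satisfies*

$$M^{-1}+S(M)=E_+,\qquad\|M\|_2^2\le\frac1\theta,\qquad\frac12\le M\le\frac1{2\delta}.\tag{5}$$

*With $V_a=M^{1/2}X_aM^{1/2}$, the map $\mathcal F(A)=\sum_aV_aAV_a$ has norm one with respect to $\|\cdot\|_2$.*

*Proof.* The choice $P=1$ in (L) gives $E_+\le2$. Let $\rho\ge0$ be a Perron eigenmatrix of $S$, with eigenvalue $r\ge\langle S(1)\rangle=\theta$. For every $P>0$,

$$\langle\rho(P^{-1}+S(P))\rangle=\langle\rho(P^{-1}+rP)\rangle\ge2\sqrt r\langle\rho\rangle .$$

Hence $E_+\ge2\sqrt\theta$.

For $E>E_+$, define $\mathcal F_E$ using $M(E)$. Differentiating the Dyson equation shows that $P=-M(E)^{-1/2}M'(E)M(E)^{-1/2}>0$ obeys $P-\mathcal F_E(P)=M(E)>0$. Pairing with a Perron eigenmatrix gives $\|\mathcal F_E\|<1$.

The Dyson equation also reads $EM(E)=1+\mathcal F_E(1)$, so $\|M(E)\|_2\le2/E$. By (3), $E\ge M(E)^{-1}\ge E-2/E\ge2\delta$. Since $M(E)$ is monotone, the limit exists, (5) holds, and $\|\mathcal F\|\le1$.

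If $\|\mathcal F\|<1$, take $P=M+tM^{1/2}[(1-\mathcal F)^{-1}M]M^{1/2}$. Then $P^{-1}+S(P)=E_+-t+O(t^2)$, which contradicts (L). ∎

The bound on $M$ excludes bound states. It is the first of three places where $\theta>\frac12$ is used.

### B. Diffuson and Cooperon gaps

Let $f\ge0$ satisfy $\mathcal Ff=f$ and $\|f\|_2=1$. This is the critical mode of the edge. A second critical mode of $\mathcal F$ would signal a conservation law. A critical mode of the self-adjoint *Cooperon* map $\mathcal C(A)=\sum_aV_aA\bar V_a$ would signal time-reversal symmetry.

**Lemma 2.** *On the orthogonal complement of $f$ we have $\mathcal F\le\frac1{2\theta}$. On all matrices we have $\mathcal C\le\frac1{2\theta}+O(D^{-1})$.*

*Proof.* By (3), $\langle P\mathcal FP\rangle\le\langle MP\rangle^2$ for $P\ge0$. Let $A\perp f$ be Hermitian with $\|A\|_2=1$. As $\phi$ runs from $0$ to $\pi$, the matrix $A'=f\cos\phi+A\sin\phi$ passes from $f$ to $-f$. For some $\phi$, its positive and negative parts therefore both have $\|A'_\pm\|_2^2=\frac12$. These parts are orthogonal and $\langle A'_+\mathcal FA'_-\rangle\ge0$. Bessel's inequality gives

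$$\langle A\mathcal FA\rangle\le\langle A'\mathcal FA'\rangle\le\langle MA'_+\rangle^2+\langle MA'_-\rangle^2\le\tfrac12\|M\|_2^2\le\tfrac1{2\theta}.$$

Now let $A$ be complex with $\|A\|_2=1$, and put

$$P_\pm=\begin{pmatrix}|A^*|&\pm A\\\pm A^*&|A|\end{pmatrix}\ge0.$$

For Hermitian $X$, set $V=M^{1/2}XM^{1/2}$ and $\mathbf V=V\oplus\bar V$. The real quadratic forms $\varphi_\pm(X)=D^{-1}\operatorname{tr}(P_+\mathbf VP_\pm\mathbf V)$ are nonnegative, and $\varphi_+-\varphi_-=4\langle A^*VA\bar V\rangle$.

By (1), $\sum_a\varphi_+(X_a)$ is at most the GUE average of $\varphi_+$. The GUE satisfies $\mathbb E\,XNX=\langle N\rangle$ and $\mathbb E\,XN\bar X=N^T/D$ for any matrix $N$. Thus

$$4\langle A^*\mathcal CA\rangle\le\langle M|A^*|\rangle^2+\langle\bar M|A|\rangle^2+O(D^{-1})\le\frac2\theta+O(D^{-1}).\qquad∎$$

The inequality $f=\mathcal Ff\le\langle Mf\rangle M$ shows that $\|f\|\le C$ and $\langle Mf\rangle\ge1$. Also $\langle Mf\rangle\le\sqrt2$ by (5). Define

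$$B=\frac{M^{1/2}fM^{1/2}}{\langle Mf\rangle},\qquad L=S(B),\qquad\gamma=\langle(ML)^3\rangle=\frac{\langle f^3\rangle}{\langle Mf\rangle^3}.$$

Then $B=MLM$, $\langle B\rangle=1$, $\|B\|+\|L\|\le C$, and $2^{-3/2}\le\gamma\le C$. Conjugation by $M^{1/2}$ turns $Y\mapsto Y-S(MYM)$ into $1-\mathcal F$. By Lemma 2, this map has range $\{A:\langle BA\rangle=0\}$, and

$$\|Y-\langle M^2Y\rangle L\|_2\le C\|Y-S(MYM)\|_2 .\tag{6}$$

### C. Spectral correlations

Put $\Theta(z)=\langle G(z)-M\rangle$ and $s(w)=-D\ell\,\Theta(E_++\ell w)$. This function has the form required by (BH). The Appendices prove the following.

**Proposition 3.** *Under the assumptions of Theorem 1:*

* (i) *$s(w)$ is bounded in every $L^p$, uniformly on compact subsets of $\mathbb C\setminus\mathbb R$;*
* (ii) $\lim_{t\to\infty}\limsup_D\mathbb P(\xi_1>t)=0$;
* (iii) $|G(E_++i\eta)x|\prec\eta^{-1/4}$ *for* $D^{-2/3}\le\eta\le D^{-1/4}$;
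* (iv) *the loop equations (4) hold.*

*Proof of Theorem 1.* By (iv) and (BH), the levels converge vaguely to the Airy process. Together with (ii), this gives part 1. The number of $\xi_i$ in $[t-1,t+1]$ is at most $2\operatorname{Im}s(t+i)$, so (i) supplies the uniform integrability needed for part 2.

Finally, take $\eta=D^{-2/3+\varepsilon/2}$. With probability tending to one, $|\lambda_i-E_+|\le\eta$ for all $i\le k$. On this event $|e_n^*u_i|^2\le2\eta^2|G(E_++i\eta)e_n|^2\prec\eta^{3/2}$. A union bound proves part 3. ∎

## IV. At and below half density

We prove Theorem 2. Each example realizes one of the obstructions removed in Section III.

| Obstruction | Excluded by | Example |
|---|---|---|
| Time reversal | Gap of $\mathcal C$ | Real symmetric matrices |
| Conservation law | Gap of $\mathcal F$ | Two equal blocks |
| Bound state | Bound on $M$ | One fully coupled state |

(a), (b). Real symmetric matrices give the Tracy–Widom law $\mathrm{TW}_1$. Two equal Hermitian blocks give the maximum of two independent $\mathrm{TW}_2$ variables. The logarithmic tails of $\mathrm{TW}_\beta$ are $-\beta|t|^3/24$ on the left and $-2\beta t^{3/2}/3$ on the right [12]. In both cases, matching the two tails to those of $\mathrm{TW}_2$ requires incompatible scale factors.

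(c). We use a bordered matrix, as in [13]. Leave the first row and column free. Let the remaining block $H_0$ be a periodic Hermitian band matrix whose band covers a fraction $\theta+o(1)$ of each row.

An isometry $U$ commuting with this subspace preserves $\mathbb Ce_1$. Commuting with $e_1v^*+ve_1^*$ forces $Uv=e^{i\phi}v$ for all $v\perp e_1$, with a common phase. So $U$ is scalar if it is unitary, and it cannot be antiunitary.

By (F) and Gaussian concentration, $H_0$ obeys the semicircle law with edge $2\sqrt\theta$ and has no outliers. Interlacing gives $\lambda_2,\lambda_3\to2\sqrt\theta$. Let $h$ be the first column without $H_{11}$. Levels beyond the edge solve

$$E=H_{11}+h^*(E-H_0)^{-1}h.$$

The right side converges in probability to the decreasing solution $m(E)$ of $\theta m^2-Em+1=0$, which starts at $m(2\sqrt\theta)=\theta^{-1/2}$. For $\theta<\frac12$ this exceeds $2\sqrt\theta$, so $\lambda_1\to(1-\theta)^{-1/2}>2\sqrt\theta$. Hence $(\lambda_2-\lambda_3)/(\lambda_1-\lambda_2)\to0$, which rules out an Airy limit.

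For the last assertion, take two Hermitian blocks of sizes $\lfloor\varepsilon D\rfloor$ and $D-\lfloor\varepsilon D\rfloor$. Their density is at least $1-2\varepsilon$. Near zero energy the spectrum consists of two independent sine processes of comparable intensities, and their union has no level repulsion. ∎

## V. Application: qubit Hamiltonians

Let $D=2^n$, and let $\mathcal P$ be any set of $\theta4^n$ Pauli strings, with $\theta\ge\frac12+\delta$. For $H=D^{-1}\sum_{P\in\mathcal P}g_PP$ we have $S(1)=\theta$. Thus $E_+=2\sqrt\theta$, $M=\theta^{-1/2}$ and $\gamma=\theta^{3/2}$. Theorem 1 gives

$$D^{2/3}\big(\lambda_1/\sqrt\theta-2\big)\Rightarrow\mathrm{TW}_2 .$$

The threshold is sharp within this family too. The strings with an even number of Pauli $Y$ factors realize example (a). Those commuting with a fixed Pauli $Z$ realize example (b).

## VI. Discussion

For centered Gaussian Hamiltonians, the parameter count of [2] forces the dense edge above half density, and no smaller fraction does. In this sense the edge is more robust than the bulk, where an arbitrarily small fraction of constraints can destroy level repulsion.

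We have not treated the window $K-D^2/2=o(D^2)$, non-Gaussian couplings, or few-body models. The examples of Section IV have either a symmetry or a bound ground state. They show the limit of counting alone, and leave room for a lower threshold when ergodicity and the absence of symmetries are assumed separately.

## Appendix A: The Dyson equation near the edge

Write $z=E_++\zeta$, $\kappa=\operatorname{Re}\zeta$, $\eta=|\operatorname{Im}\zeta|$, and

$$Y=S(G-M)-\zeta,\qquad R=(z-S(G))^{-1}=(M^{-1}-Y)^{-1},\qquad\psi^2=\frac{\|G\|_2^2}D=\frac{|\operatorname{Im}\Theta|}{D\eta}.$$

Positivity of $S$ gives $\|R\|\le1/\eta$. With $\mathcal D=HG-S(G)G$, we have

$$G-R=R\mathcal D,\qquad G-M=MYG+M\mathcal D.\tag{A1}$$

### 1. Crossed contractions

The form $Q(A_1,\dots,A_4)=\sum_{a,b}\operatorname{tr}(X_bA_1X_aA_2X_bA_3X_aA_4)$ satisfies

$$|Q(A_1,A_2,A_3,A_4)|\le\|A_1\|_1\|A_2\|_2\|A_3\|\,\|A_4\|_2.\tag{A2}$$

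To see this, insert singular value decompositions $A_r=\sum_is_i^rp_i^rq_i^{r*}$. Then $Q=\sum_{ijkl}s^1_is^2_js^3_ks^4_l\,\alpha\beta$, where

$$\alpha=\sum_a(q_i^{1*}X_ap_j^2)(q_k^{3*}X_ap_l^4),\qquad\beta=\sum_b(q_l^{4*}X_bp_i^1)(q_j^{2*}X_bp_k^3).$$

By (2), both $\sum_{kl}|\alpha|^2$ and $\sum_{jk}|\beta|^2$ are at most $D^{-2}$. For fixed $i$, Cauchy–Schwarz bounds $\sum_{jkl}s_j^2s_l^4|\alpha\beta|$ by $D^{-2}\|A_2\|_F\|A_4\|_F$. Summing over $i$ proves (A2).

Since $\partial_aG=GX_aG$ and $\partial_aR=RS(GX_aG)R$, the first identity in (A1) becomes, for deterministic $A$,

$$\operatorname{tr}A(G-R)=\operatorname{div}u+Q(G,G,R,GAR),\qquad u_a=\operatorname{tr}(ARX_aG).\tag{A3}$$

Fix a small constant $c_0$. Call a point $z$ with $|\zeta|\le1$ and $\eta\ge D^{-1}$ *good* if, with overwhelming probability, $\|Y\|\le c_0$, $\|G\|_1\le C$ and $\psi\le1$. On this event $\|R\|\le C$. By (F) we may also assume $\|H\|\le3$, so that $\psi^2\ge c/D$.

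**Lemma A.** *For good $z$, deterministic matrices $A_j$ and $p\ge2$,*

$$\Big\|\Big(\sum_j|\operatorname{tr}A_j(G-R)|^2\Big)^{1/2}\Big\|_{L^p}\le C_p\Big\|\psi\Big(\sum_j\|GA_j\|_F^2\Big)^{1/2}\Big\|_{L^p}.$$

*Proof.* Averaging over Gaussian linear combinations of the $A_j$ reduces the claim to a single $A$. By (M), it suffices to bound $|Q|$, $|u|$ and $|\nabla u|$ by $C\psi\|GA\|_F$ on the good event. For $Q$ use (A2), and for $u$ use (1). Next,

$$\partial_bu_a=\operatorname{tr}(ARX_aGX_bG)+\operatorname{tr}(ARS(GX_bG)RX_aG).$$

By (1) and (3), the squares of the first terms sum to at most $\psi^2\|GAR\|_F^2$. By (1), those of the second sum to at most $CD^{-1}\sum_b\|GARS(GX_bG)\|_F^2$. For any unit vector $x$,

$$\sum_b|x^*S(GX_bG)|^2\le\frac1D\sum_k\|GS(e_kx^*)G\|_F^2\le\frac{\|G\|_F^4}{D^3}=D\psi^4,$$

where the second step is (2) in the eigenbasis of $H$. The second terms therefore contribute at most $C\psi^4\|GA\|_F^2$. ∎

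Put $\mathfrak e=\|S(G-R)\|_2+|\langle G-R\rangle|$. Apply Lemma A to the family $D^{-1/2}S(e_le_k^*)$, and to $A=1/D$. In both cases (2) gives $\sum_j\|GA_j\|_F^2\le\psi^2$. Hence

$$\|\mathfrak e\|_{L^p}\le C_p\|\operatorname{Im}\Theta\|_{L^p}/(D\eta).\tag{A4}$$

Also $\sum_k\|S(e_kx^*)\|_F^2\le1/D$ by (2). If $\psi\prec\Psi$ and $|Gy|\prec N$ uniformly in $y$, Lemma A therefore gives

$$\operatorname{tr}A(G-R)\prec\Psi N\|A\|_F,\qquad|x^*S(G-R)|\prec\Psi ND^{-1/2}.\tag{A5}$$

### 2. Stability

Suppose $\|Y\|\le c_0$, $R=(M^{-1}-Y)^{-1}$, and $Y+\zeta=S(R-M)+U$. Put $\omega=|\zeta|+\|U\|_2$, $\vartheta=\langle M^2Y\rangle$ and $Y^\circ=Y-\vartheta L$. Since $R-M=MYM+MYRYM$,

$$Y-S(MYM)=-\zeta+U+S(MYRYM).$$

By (6) and (3), $\|Y^\circ\|_2\le C(\omega+\|Y\|_2^2)$. Pairing the same equation with $B$ annihilates its left side and gives

$$\zeta-\langle BU\rangle=\langle LMYRYM\rangle=\gamma\vartheta^2+O(\|Y\|_2\|Y^\circ\|_2+\|Y\|_2^3).$$

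For small $c_0$ these two estimates imply $\|Y\|_2^2\le C\omega$ and $\|Y^\circ\|_2\le C\omega$. Substituting $Y=\vartheta L+Y^\circ$ then gives $\|R-M-\vartheta B\|_2\le C\omega$.

We use this twice. First take $U=0$ and $R=M(z)$. By (3), $\|Y\|\le c_0$ implies $\|Y\|\le C|\zeta|^{1/2}$. By continuity from real $\zeta\downarrow0$, this bound holds throughout a fixed small disc slit along the negative axis. There $M(z)$ is also bounded.

Second take $U=S(G-R)$, and from now on let $\omega=|\zeta|+\mathfrak e$. On the good event $\Theta=\vartheta+O(\omega)$, so

$$|\Theta|^2+\|R-M-\Theta B\|_2\le C\omega,\qquad\gamma\Theta^2-\zeta+\langle L(G-R)\rangle=O(\omega^{3/2}).\tag{A6}$$

### 3. Descent to the level spacing

We claim that every $z$ with $|\kappa|\le D^{-1/5}$ and $D^{-5/6}\le\eta\le\eta_0:=D^{-1/10}$ is good, and satisfies

$$\|Y\|\prec D^{-1/25},\qquad\|\Theta\|_{L^p}\le C_p\big(|\zeta|^{1/2}+(D\eta)^{-1}\big).\tag{A7}$$

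For good $z$, the second bound follows from (A4) and (A6), which give $\|\Theta\|_{L^{2p}}^2\le C|\zeta|+C_p\|\Theta\|_{L^p}/(D\eta)$.

At $\eta=\eta_0$, the functions $S(G)_{xy}$ and $\langle G\rangle$ have Lipschitz constant at most $D^{-1}\eta_0^{-2}$ in $g$, by (1) and (3). Gaussian concentration and a net of size $e^{CD}$ give $\|S(G-\mathbb EG)\|\le CD^{-3/10}$ with overwhelming probability. Together with (F) and the bound on $M(z)$ above, this gives $\|Y\|\le CD^{-1/20}$.

To bound $\|G\|_1$, let $z_1=E_++\eta_0+i\eta_0$. Since $\lambda_1\le E_++\eta_0/2$ with overwhelming probability, we have $|G(z)|\le C\operatorname{Re}G(z_1)$. Also $\langle G(z_1)\rangle=\langle M(z_1)\rangle+o(1)$ is bounded. Finally $\psi\le D^{-1/2}/\eta_0$, so $z$ is good.

Suppose now that the claim holds down to height $\eta_1$, and let $\eta\ge\eta_1D^{-1/100}$. Since $\eta|\operatorname{Im}\Theta|$ increases with $\eta$, we have $\operatorname{Im}\Theta\prec D^{-1/25}$ at all heights between $\eta$ and $\eta_0$. Therefore

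$$\|G(z)-G(E_++\kappa\pm i\eta_0)\|_1\le\int_\eta^{\eta_0}|\operatorname{Im}\Theta|\,\frac{d\eta'}{\eta'}\prec D^{-1/25}.$$

By (3), $z$ is good and the first bound in (A7) holds. Finitely many steps prove the claim, and with it Proposition 3(i).

### 4. The tail beyond the edge

For $0<\eta\le\kappa\le D^{-1/5}$, on the good event,

$$|\operatorname{Im}\Theta|\le C(\eta+\mathfrak e)/\sqrt\kappa+C\kappa .$$

If $\mathfrak e\ge c\kappa$, this follows from $|\Theta|^2\le C\omega$. Otherwise, the real part of the equation in (A6) gives $|\operatorname{Re}\Theta|\ge c\sqrt\kappa$, and its imaginary part gives the bound.

Take $\kappa=tD^{-2/3}$ and $\eta=t^{-1/3}D^{-2/3}$, with $t$ large and $t\le D^{5/12}\ln D$. Then $D\eta\sqrt\kappa=t^{1/6}$, so (A4) lets us absorb the term containing $\mathfrak e$. We obtain

$$\|D\eta\operatorname{Im}\Theta\|_{L^{20}}\le C(t^{-7/6}+t^{2/3}D^{-1/3})\le Ct^{-1/10}.$$

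A level within $\eta$ of $E_++\kappa$ forces $D\eta|\operatorname{Im}\Theta|\ge\frac12$, which has probability at most $Ct^{-2}$. Cover the allowed range of $t$ by such intervals, and use (F) beyond it. This gives $\mathbb P(\lambda_1>E_++tD^{-2/3})\le Ct^{-2/3}+o(1)$, proving Proposition 3(ii).

## Appendix B: Edge states

We work in the cone $|\kappa|\le C_0\eta$, $D^{-2/3}/C_0\le\eta\le D^{-1/4}$, where $C_0$ is any fixed constant. By Appendix A,

$$\Theta\prec\eta^{1/2},\qquad\|G\|_2\prec\eta^{-1/4},\qquad\omega\prec\eta.\tag{B1}$$

### 1. A replica bound

Let $(v_1',\dots,v_k')$ be an independent copy of a tuple of random vectors $(v_1,\dots,v_k)$. If $v_i'^*v_i\prec\tau_i$ for each $i$, then every deterministic multilinear form $\mathcal T$ satisfies

$$\mathcal T(v_1,\dots,v_k)\prec\|\mathcal T\|_{\rm HS}\prod_i\tau_i^{1/2}.\tag{B2}$$

Here $\|\mathcal T\|_{\rm HS}$ is the Euclidean norm of its coefficients. To prove this, put $v=\bigotimes_iv_i$. Then

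$$\mathbb E|\mathcal T(v)|^{2p}\le\|\mathcal T\|_{\rm HS}^{2p}\,\|\mathbb E(v\otimes\bar v)^{\otimes p}\|_{\rm HS},$$

and the square of the last norm equals $\mathbb E\prod_i|v_i'^*v_i|^{2p}$. Matrices count as vectors with the Frobenius inner product.

### 2. Delocalization

Put $Z=G-M-\Theta B$. We claim that

$$(G-M)_{xy}\prec\eta^{1/2},\qquad|Gy|\prec\eta^{-1/4},\qquad Z_{xy}=\operatorname{div}u+O_\prec(\eta^{3/4}),\tag{B3}$$

where now $u_a=x^*MX_aGy$. This includes Proposition 3(iii).

Assume that $(G-M)_{xy}\prec\Lambda$ for all $x,y$, with some $\Lambda\ge\eta^{1/2}$. The identity $\eta|Gy|^2=|\operatorname{Im}G_{yy}|$ gives $|Gy|\prec N:=(\Lambda/\eta)^{1/2}$. By (A1),

$$Z=M\mathcal D+\Theta ML(G-M)+M\big[S(G-R)+S(R-M-\Theta B)-\zeta\big]G .$$

Using (3), (A5), (A6), (B1) and $D^{-1}\le C\eta^{3/2}$, we obtain

$$Z_{xy}=\operatorname{div}u+O_\prec(\eta^{1/2}\Lambda+\eta N+\eta^{5/4}N^2)=\operatorname{div}u+O_\prec(\eta^{1/4}\Lambda).\tag{B4}$$

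Integration by parts against a resolvent entry produces

$$\Gamma=\sum_a(x^*MX_aG(z)y)\,(x'^*G(w)X_aG(w)y').$$

For now take $w=z$ or $w=\bar z$. Write

$$G(z)y=My+v_1,\qquad G(w)^*x'=Mx'+v_2,\qquad G(w)y'=My'+v_3 .$$

Then $|v_i|\prec N$. Conditioning on the independent copy gives $v_i'^*v_i\prec\Lambda N$. By (2), the terms of $\Gamma$ containing at most two of the $v_i$ are $O_\prec(N^2/D)$.

The cubic term is $x^*MW(v_3v_2^*)v_1$. The map $T:A\mapsto x^*MW(A)$ has norm at most $C/D$ and rank at most $D$, so $\|T^*T\|_{\rm HS}\le CD^{-3/2}$. Applying (B2) to the quartic form $|T(v_3v_2^*)|^2$ gives

$$x^*MW(v_3v_2^*)v_1\prec D^{-3/4}\Lambda N^2.\tag{B5}$$

Thus $\Gamma\prec\eta^{1/2}\Lambda+D^{-1/12}\Lambda^2$.

Now insert (B4) into one factor of $\mathbb E|(G-M)_{xy}|^{2p}$, integrate by parts, and apply Hölder's inequality. The result is

$$(G-M)_{xy}\prec\eta^{1/2}+(\eta^{1/2}\Lambda)^{1/2}+D^{-1/24}\Lambda .$$

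Iterating from $\Lambda=C/\eta$ proves (B3).

### 3. Matrix elements between edge states

Let $\Pi$ be the spectral projection of $H$ onto $[E_+-D^{-1/4},\infty)$. For deterministic $A$,

$$\|\Pi(A-\langle AB\rangle)\Pi\|+\|\Pi A\bar\Pi\|\prec D^{-1/8}\|A\|.\tag{B6}$$

For the first term, we may assume that $A$ is Hermitian, $\|A\|\le1$ and $\langle AB\rangle=0$. By (6) and (3), the equation $J-S(MJM)=A$ has a Hermitian solution with $\|J\|\le C$. For small $t$, the trial matrix $P=M+tMJM$ satisfies

$$P^{-1}+tA+S(P)=E_++O(t^2).$$

By (L) and (F), every unit vector $v$ in the range of $\Pi$ obeys, with overwhelming probability,

$$t\,v^*Av\le\lambda_{\max}(H+tA)-v^*Hv\le Ct^2+2D^{-1/4}\ln D .$$

Take $t=\pm D^{-1/8}$.

For the second term, repeat the argument with $H\oplus\bar H$, $M\oplus\bar M$, and the perturbation $\left(\begin{smallmatrix}0&A\\A^*&0\end{smallmatrix}\right)$. The required off-diagonal equation is $J-\sum_aX_aMJ\bar M\bar X_a=A$. By the Cooperon gap in Lemma 2 and by (3), it has a solution with $\|J\|\le C\|A\|$ for every $A$. The range of $\Pi\oplus\bar\Pi$ supplies the test vectors.

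## Appendix C: Loop equations

Fix a small $\varepsilon>0$, and restrict the cone to $\eta\le D^{-2/3+\varepsilon}$. Let $\Phi$ be a product of a fixed number of factors $D^{1/3}\Theta(w_j)$, with the $w_j$ in this window. We write $O_*(\varphi)$ for $O_\prec(D^{C\varepsilon}\varphi)$, where $C$ depends only on the number of factors. Put $m(z,w)=\langle G(z)G(w)\rangle=O_\prec(D^{1/3})$.

### 1. Covariance of resolvent entries

For $z,w$ in the window,

$$\Gamma=D^{-1}B_{xy'}\,(G(w)G(z))_{x'y}+O_*(D^{-3/4}).\tag{C1}$$

To prove this, expand in the $v_i$ as before, now with $\Lambda=O_*(D^{-1/3})$ and $N=D^{1/6}$. Terms with at most one $v_i$ are $O_\prec(D^{-5/6})$. The cubic term is $O_*(D^{-3/4})$ by (B5). The quadratic terms are

$$v_2^*S(My'x^*M)v_1,\qquad v_1^TAv_3,\qquad v_2^*W(Myx^*M)v_3,$$

where $A$ is deterministic and $\|A\|\le C/D$ by (2). The third is $O_*(D^{-7/6})$ by (B2).

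In the first two, replace each $v_i$ by $\Pi$ applied to the corresponding resolvent vector. This costs $O_\prec(D^{-1+1/6+1/16})$, because

$$|(1-\Pi)G(z)y|\le C|G(E_++iD^{-1/4})y|\prec D^{1/16}.$$

Now (B6) and $\langle S(My'x^*M)B\rangle=D^{-1}B_{xy'}$ give (C1).

Averaging (C1) over $x'=y'=e_k$ gives $\sum_au_a\partial_a\Theta(w)=O_*(D^{-3/4})$. Integration by parts in (B3) therefore yields

$$\mathbb E[\Phi Z(z)_{xy}]=O_*(D^{-5/12}),\qquad\mathbb E[\Phi Z(z)_{xy}Z(w)_{x'y'}]=\mathbb E[\Phi\Gamma]+O_*(D^{-3/4}).\tag{C2}$$

The resolvent identity gives

$$G(w)G(z)=m(z,w)B+\frac{Z(w)-Z(z)}{z-w}.$$

By (C2), the entries of the last term have expectation $O_*(D^{1/4})$ against $\Phi$. For nearby $z,w$ this uses Cauchy's estimate in a slightly larger window. Combining these facts,

$$\begin{aligned}\mathbb E[\Phi\,(G(z)-M)_{xy}(G(w)-M)_{x'y'}]={}&\mathbb E[\Phi\Theta(z)\Theta(w)]B_{xy}B_{x'y'}\\&+D^{-1}\mathbb E[\Phi m(z,w)]B_{xy'}B_{x'y}+O_*(D^{-3/4}).\end{aligned}\tag{C3}$$

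### 2. General bilinear forms

Call a point of the cone *microscopic* if $\eta\le C_0D^{-2/3}$. Write the spectral decomposition of $B$ as $\sum_ib_ib_i^*$.

**Lemma C.** *Let $\mathcal T$ be a deterministic bilinear form with $|\mathcal T(A,A')|\le C\|A\|_2\|A'\|_2$. If $z$, $w$ and the arguments of $\Phi$ are microscopic, then for some $c>0$,*

$$\mathbb E[\Phi\,\mathcal T(G(z),G(w))]=\tau(\mathcal T)\,\mathbb E[\Phi m(z,w)]+O(D^{1/3-c}),\qquad\tau(\mathcal T)=\frac1D\sum_{i,j}\mathcal T(b_ib_j^*,b_jb_i^*).$$

*Proof.* The hypothesis gives $\|\mathcal T\|_{\rm HS}\le C$ and $|\tau(\mathcal T)|\le C$. Let $z_0=E_++iD^{-2/3+\varepsilon}$ and $\hat G(z)=G(z)-G(z_0)$. By (B1), replacing $G$ by $\hat G$ in $\mathcal T$ or in $m$ costs $O_\prec(D^{1/3-\varepsilon/4})$. Also

$$\operatorname{tr}|\hat G(z)|\le|z-z_0|\,\|G(z)\|_F\|G(z_0)\|_F=O_*(D^{2/3}).$$

Consider the deterministic four-index tensor

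$$\Xi=\mathbb E[\Phi\,\hat G(z)\otimes\hat G(w)]-\alpha B\otimes B-\beta\sum_{i,j}b_ib_j^*\otimes b_jb_i^*,$$

where $\alpha=\mathbb E[\Phi\langle\hat G(z)\rangle\langle\hat G(w)\rangle]$ and $\beta=D^{-1}\mathbb E[\Phi\langle\hat G(z)\hat G(w)\rangle]$. Both coefficients are $O_*(D^{-2/3})$.

By (C3), the pairing of $\Xi$ with any product of four unit vectors is $O_*(D^{-3/4})$. On the other hand, spectral decomposition expresses $\Xi$ itself as a mixture of such products, with total absolute weight $O_*(D^{4/3})$. Pairing $\Xi$ with itself gives $\|\Xi\|_{\rm HS}^2=O_*(D^{7/12})$.

Hence $\mathcal T(\Xi)=O_*(D^{7/24})$, while $\alpha\mathcal T(B,B)$ is negligible. Since $\frac7{24}<\frac13$, a sufficiently small $\varepsilon$ completes the proof. ∎

### 3. Closing the equations

All spectral parameters are now microscopic. By (A6), and (A3) with $A=L/D$,

$$\gamma\Theta^2-\zeta+\operatorname{div}u+D^{-1}Q(G,G,R,GLR)=O_\prec(D^{-1}),\qquad u_a=\langle LRX_aG\rangle.\tag{C4}$$

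We multiply by $\Phi$ and take expectations, keeping an accuracy of $O(D^{-2/3-c})$.

*The crossed term is negligible.* By (A2) and (A7), replacing $R$ by $M$ changes $Q$ by $O_\prec(D^{1/3-1/25})$. Substitute $G=M+\Theta B+Z$. Since $\|Z\|_1+\|G-Z\|_2\prec1$, (A2) gives

$$Q(G,G,M,GLM)=Q(M,G,M,GLM)+Q(Z,Z,M,ZLM)+O_\prec(D^{1/6}).$$

Lemma C applies to the first term, with

$$\tau=D^{-1}\sum_{a,b}\operatorname{tr}(BLMX_bMX_a)\operatorname{tr}(BX_bMX_a).$$

By (1) and (3), $\sum_{a,b}|\operatorname{tr}(AX_bMX_a)|^2\le\|A\|_2^2\|M\|_2^2$. Hence $\tau=O(D^{-1})$, and the first term has expectation $O(D^{1/3-c})$ against $\Phi$.

For the second term, the coefficients of the trilinear form $Q(\cdot,\cdot,M,\cdot)$ are the entries of the matrices $W(e_ie_j^*)MW(e_ke_l^*)$. Its squared Hilbert–Schmidt norm is therefore $\operatorname{tr}(PMPM)$, where

$$P=\sum_{a,b}\operatorname{tr}(X_aX_b)X_aX_b\le D^{-1}S(1)\le D^{-1}.$$

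So the norm is $O(D^{-1/2})$. By (A5), (A6) and (B3), $\operatorname{tr}AZ\prec D^{-1/6}\|A\|_F$ for deterministic $A$. Since $\|Z\|_F\prec D^{2/3}$, an independent copy satisfies $\operatorname{tr}Z'^*Z\prec D^{1/2}$. Now (B2) gives $Q(Z,Z,M,ZLM)\prec D^{-1/2+3/4}=D^{1/4}$.

Altogether, $D^{-1}\mathbb E[\Phi Q]=O(D^{-2/3-c})$.

*The divergence gives the GUE term.* By (1) and (A7),

$$\sum_au_a\partial_a\Theta(w)=-D^{-2}\partial_w\,\mathcal U(G(z),G(w))+O_\prec(D^{-1-1/25}),$$

where $\mathcal U(A,A')=\sum_a\operatorname{tr}(X_aALM)\operatorname{tr}(X_aA')$. This form satisfies the hypothesis of Lemma C, and

$$\tau(\mathcal U)=\langle BLM\,S(B)\rangle=\gamma .$$

Apply Lemma C, and differentiate in $w$ by Cauchy's estimate. Using $m(z,w)=-(\Theta(z)-\Theta(w))/(z-w)$, Eq. (C4) becomes

$$\mathbb E[(\gamma\Theta(z)^2-\zeta)\Phi]+\frac\gamma{D^2}\sum_j\mathbb E\Big[\frac{\partial\Phi}{\partial\Theta(w_j)}\,\partial_{w_j}\frac{\Theta(z)-\Theta(w_j)}{z-w_j}\Big]=O(D^{-2/3-c}).$$

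Since $\ell^3=\gamma/D^2$, rescaling the spectral parameters and dividing by $\ell$ gives (4). This proves Proposition 3(iv). ∎
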